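# Convergence of Riemannian Linesearch Methods for Active Contours with Analytic Data, and the Sharp Local Rate of BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Riemannian linesearch methods on the infinite-dimensional shape space of closed plane curves with a first order Sobolev metric. The energy is curve length plus a function of finitely many region integrals, as in the Chan–Vese model. For real-analytic data and an arbitrary initial curve, steepest descent and a restarted BFGS scheme with Wolfe steps converge strongly to a single stationary contour, unless the pair of position and logarithmic length tends to infinity. For smooth data, near a minimizer that is nondegenerate up to reparametrization, suitably initialized BFGS with a local linesearch reduces the error in $n$ steps by a factor $C^n/(n!)^2$, although the Hessian has an infinite-dimensional kernel. On polygons the best iterate obeys the same bound with mesh-independent constants, up to $C^n$ times the longest initial edge. For a circular minimizer in a radial image, no method that combines past gradients with bounded coefficients has a better worst-case factor, apart from the value of $C$.

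**Key words.** Riemannian optimization, shape space, active contours, BFGS quasi-Newton, Łojasiewicz inequality, mesh independence

**AMS subject classifications.** 90C48, 90C53, 65K05, 49Q10

## 1. Introduction

Many tasks in image analysis and shape identification ask for a closed curve that minimizes the sum of its length and a data term. The standard example is the segmentation model of Chan and Vese [4]. With a first order Sobolev metric [22], closed curves form a Riemannian manifold, which the square root transform of Younes et al. [24] makes explicit enough for computation.

Ring and Wirth [15] developed a theory of linesearch methods on infinite-dimensional manifolds and tested these methods on this very problem. BFGS needed dozens of steps where steepest descent needed a thousand or more. Their theorems do not cover the experiment, for two reasons. The energy is not convex and bounded sets are not compact, so small gradients do not by themselves yield a limit of the iterates. Moreover, their superlinear rate requires a coercive Hessian that differs from the initial BFGS operator by a nuclear operator. The Hessian of a geometric energy vanishes on all infinitesimal reparametrizations, so it is not even a compact perturbation of a coercive operator. (Their computations add a penalty on the parametrization. It is infinite on a dense subset of the manifold, and we omit it.)

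For related iterations on curves, Charpiat et al. [5] obtain stationary cluster points under additional continuity assumptions. Chen et al. [6] prove convergence of the energy values and existence of a stationary cluster point, and they note that convergence of the shapes does not follow. Full convergence is known for certain continuous-time Sobolev flows without a data term, such as those of length [19] and elastic energy [14]. Hintermüller and Ring [9] used the $H^1$ structure of the shape Hessian to precondition segmentation, and Schulz [20] analyzed Newton-type shape optimization under an invertibility assumption on the Hessian.

The classical theory of superlinear convergence for quasi-Newton methods in Hilbert space assumes an invertible derivative and a compact initial error [8, 18]. Huang, Absil, and Gallivan [10] treat nonconvex problems on finite-dimensional manifolds, with superlinear convergence at nondegenerate minimizers. The explicit BFGS rates in [11, 16, 17] concern strongly convex problems in finite dimensions and have the form $(C/n)^{n/2}$ for the iterates. Rates governed by the decay of the spectrum are classical for Krylov methods on linear problems [13, 23].

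We prove three results.

1. For analytic data, linesearch methods that satisfy a weak angle condition converge strongly from any initial curve, unless the pair of position and logarithmic length tends to infinity (Theorem 3.3). Corollary 3.4 gives simple conditions that exclude this alternative.
2. For smooth data, near a minimizer that is nondegenerate up to reparametrization, BFGS converges at the rate $C^n/(n!)^2$, that is, $(C'/n)^{2n}$. Here BFGS is initialized with twice the metric, and the linesearch must not jump to a distant curve of lower energy. The constants carry over to all polygonal discretizations, up to a discretization term (Theorem 3.9). For analytic data, a restarted scheme has both the global property and this rate (Theorem 3.10).
3. Already for a circular minimizer, this worst-case rate is optimal up to $C$ among methods that combine past gradients with bounded coefficients (Theorem 4.1).

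The first result uses the Łojasiewicz argument of Absil, Mahony, and Andrews [1]. As in [14], reparametrization invariance replaces compactness. We obtain the required gradient inequality by shooting, which reduces it to finite dimensions. The second result uses bounded deterioration [2] and a logarithmic determinant, a device introduced to BFGS analysis in the form of a potential by Byrd and Nocedal [3]. We use a different determinant for each accuracy level, which counts the steps that fail to contract by the corresponding factor.

Section 2 describes the shape space. Section 3 proves global convergence, then examines the Hessian (section 3.1) and the BFGS scheme (section 3.2). Section 4 treats the circle. Two technical proofs are given in the appendix.

## 2. Notations

We identify $\mathbb R^2$ with $\mathbb C$ and write $\langle\cdot,\cdot\rangle$ for the real inner products of $\mathbb C$ and of $X=\mathbb C\times L^2([0,1];\mathbb C)$. The operator $v\mapsto\langle b,v\rangle a$ is denoted $a\otimes b$, and $\mathrm{sv}_j$ is the $j$th singular value. Constants $C$ may change from line to line, and $A\asymp B$ means $B/C\le A\le CB$.

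For $x=(b,q)\in X$ put
$$c_x(\theta)=b+\tfrac12\int_0^\theta q^2,\qquad \sigma_x(\theta)=\tfrac12\int_0^\theta|q|^2,\qquad L(x)=\sigma_x(1).$$
Then $c_x=\gamma_x\circ\sigma_x$, where $\gamma_x:[0,L]\to\mathbb C$ is the arclength parametrization, and $q^2=|q|^2\,\gamma_x'\circ\sigma_x$ almost everywhere. The shape space
$$\mathcal M=\Big\{(b,q)\in X:\ q\ne0,\ \int_0^1q^2=0\Big\}$$
represents all nonconstant, absolutely continuous closed curves. Its tangent space is $T_x\mathcal M=\{(\beta,v):\int qv=0\}$, with orthogonal projection
$$P_x(\beta,v)=\Big(\beta,\ v-\|q\|^{-2}\,\bar q\int_0^1 qv\Big).$$

We give $\mathcal M$ the metric induced by $X$. The variables of [15, Sec. 4.2] are $b$, $\log L$, and the point $q/\sqrt L$ of a Stiefel manifold. Our metric is the one used there, with the weights of scaling and deformation proportional to $L$. The two metrics are uniformly equivalent on each of the sets
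$$\mathcal K_\varrho=\{x\in\mathcal M:\ |b|+|\log L(x)|\le\varrho\},$$
which are closed in $X$ but not compact.

The *data* are smooth functions $w=(w_1,\dots,w_d):\mathbb C\to\mathbb R^d$ and $\Psi:\mathbb R^d\to\mathbb R$. We call them analytic if both are real-analytic. Let $W_j(y)=i\int_0^{y_1}w_j(t,y_2)\,dt$, and for any curve $c$ let $m_j(c)=\int\langle W_j(c),c'\rangle$. For a closed curve, $m_j(c)$ is the integral over the plane of $w_j$ times the winding number. We minimize
$$f(x)=L(x)+\Psi(m(c_x)).\tag{2.1}$$

For an image $u$ and gray values $u_i,u_e$, take $d=1$, $\Psi=\mathrm{id}$, and $w$ a positive multiple of $(u_i-u)^2-(u_e-u)^2$. On positively oriented simple curves, $f$ is then the Chan–Vese energy up to normalization. The choice $\Psi(\mu)=|\mu-\mu^{\rm obs}|^2$ describes the recovery of a region from finitely many linear measurements.

The map $x\mapsto(c_x,c_x')\in C^0\times L^1$ is polynomial. Hence $f$ is smooth on $X$, and each of its derivatives is bounded on bounded sets. Integration by parts gives
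$$\mathrm Dm_j(c)h=\big[\langle W_j(c),h\rangle\big]-\int w_j(c)\langle h,ic'\rangle,\tag{2.2}$$
where the bracket denotes the boundary terms.

For $\mu\in\mathbb R^d$ write $w^\mu=\nabla\Psi(\mu)\cdot w$ and $W^\mu=\nabla\Psi(\mu)\cdot W$. Given $x\in\mathcal M$, let $\mu=m(c_x)$, and let $\Lambda:[0,L]\to\mathbb C$ be the primitive of $iw^\mu(\gamma_x)\gamma_x'$ with mean zero. Inserting $h=\beta+\int_0^\theta qv$ in (2.2) and integrating by parts, we find the Riemannian gradient:
$$\nabla f(x)=\big(\Lambda(0)-\Lambda(L),\ q+\bar q\,\Lambda\circ\sigma_x\big),\qquad
\|\nabla f(x)\|^2=|\Lambda(L)-\Lambda(0)|^2+2\int_0^L|\gamma_x'+\Lambda|^2.\tag{2.3}$$
Thus $x$ is stationary exactly when $\gamma_x$ extends to a smooth $L$-periodic solution of
$$\gamma''=-iw^\mu(\gamma)\gamma'\tag{2.4}$$
with $\mu=m(\gamma)$. We call such a unit speed curve a *stationary contour*.

We fix a retraction of the form
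$$R_{(b,q)}(\beta,v)=(b+\beta,\ A_1q+A_2v).\tag{2.5}$$
Here $A_1,A_2$ are real $2\times2$ matrices that depend smoothly on the Gram matrix of the real and imaginary parts of $q$ and $v$. Both retractions of [15, Sec. 4.2] have this form, by the formulas for the polar factor and for Stiefel geodesics [7]. Each derivative of $s\mapsto R_x(s)$ is uniformly bounded for $x\in\mathcal K_\varrho$ and $\|s\|\le1$. In this range, differentiating (2.5) at $s=(\beta,v)$ gives
$$\mathrm DR_x(s)^*g=P_x\big(g_b,\ A_2^Tg_q+A_3q+A_4v\big),\qquad g=(g_b,g_q),\tag{2.6}$$
with matrices $A_3,A_4$ of size $O(\|g\|)$.

A *polygon space* consists of all $x\in\mathcal M$ for which $q$ is constant on each interval of a given finite partition of $[0,1]$. This is the discretization of [15], and it is preserved by (2.5). For a polygon $x$, averaging over the intervals commutes with $P_x$. The gradient $g$ of the restricted energy is therefore the intervalwise average of (2.3). Since $\Lambda$ is Lipschitz continuous, on $\mathcal K_\varrho$ we have
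$$\|g-\nabla f(x)\|\le C\ell(x),\tag{2.7}$$
where $\ell(x)$ is the length of the longest edge and $C$ does not depend on the partition.

## 3. Minimization of contour energies via linesearch methods

Fix $0<c_1<\frac12$ and $c_1<c_2<1$. We write $g_k$ for the gradient at $x_k=(b_k,q_k)$. The iteration takes place on $\mathcal M$ unless a polygon space is mentioned.

**Algorithm 3.1** (Linesearch on shape space). Given $x_0$, repeat for $k=0,1,\dots$: choose a descent direction $p_k$ and a step length $\alpha_k>0$ such that $s_k=\alpha_kp_k$ and $x_{k+1}=R_{x_k}(s_k)$ satisfy the Wolfe conditions
$$f(x_{k+1})\le f(x_k)+c_1\langle g_k,s_k\rangle,\tag{3.1a}$$
$$\langle g_{k+1},\mathrm DR_{x_k}(s_k)s_k\rangle\ge c_2\langle g_k,s_k\rangle.\tag{3.1b}$$

Such a step exists whenever $f$ is bounded below along the search path. We consider runs in which the steps exist. If $g_k=0$, all later iterates are set equal to $x_k$.

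Let $\omega_k$ be the angle between $p_k$ and $-g_k$. For $x_k\in\mathcal K_\varrho$ and $\|s_k\|\le1$, the derivative bounds and (3.1b) give
$$\|x_{k+1}-x_k\|\le C\|s_k\|,\qquad \|g_k\|\cos\omega_k\le C\|s_k\|.\tag{3.2}$$

Convergence rests on a gradient inequality that is uniform on the noncompact sets $\mathcal K_\varrho$.

**Proposition 3.2** (Gradient inequality). *Let the data be analytic. For all $\varrho>0$ and $f^*\in\mathbb R$ there are $\varepsilon_0,C>0$ and $\nu\in[\frac12,1)$ such that*
$$|f(x)-f^*|^\nu\le C\|\nabla f(x)\|\qquad\text{for all }x\in\mathcal K_\varrho\text{ with }|f(x)-f^*|\le\varepsilon_0.$$

*Proof.* For $\xi=(b,\varphi,L,\mu)$, let $\gamma$ solve (2.4) on $[0,L]$ with $\gamma(0)=b$ and $\gamma'(0)=\exp(i\varphi)$. This curve has unit speed and need not close. Put $\pi=\gamma'+W^\mu(\gamma)$ and
$$S(\xi)=L+\Psi(\mu)+\nabla\Psi(\mu)\cdot\big(m(\gamma)-\mu\big)-\langle\pi(0),\gamma(L)-b\rangle.$$
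This is an analytic function of finitely many variables. By (2.2) and (2.4), the first variation at $\gamma$ of length plus $\nabla\Psi(\mu)\cdot m$ is the boundary term $[\langle\pi,h\rangle]$. Consequently,
$$dS=\big\langle\pi(L)-\pi(0),d[\gamma(L)]\big\rangle-\big\langle d[\pi(0)],\gamma(L)-b\big\rangle+d[\nabla\Psi(\mu)]\cdot\big(m(\gamma)-\mu\big).\tag{3.3}$$

Now let $x\in\mathcal K_\varrho$ and $\varepsilon=\|\nabla f(x)\|$. It suffices to treat $\varepsilon$ below a fixed small constant. Put $c=\gamma_x$ and $r=c'+\Lambda$, so that $\|r\|_{L^2}\le\varepsilon$ by (2.3). We have
$$\big||\Lambda|-1\big|\le|r|,\qquad (|\Lambda|^2)'=2w^\mu(c)\langle r,ic'\rangle,$$
and hence $|\Lambda|=1+O(\varepsilon)$ uniformly. Take $b$, $L$, and $\mu=m(c)$ from $x$, and choose $\varphi\in[0,2\pi]$ with $\exp(i\varphi)=-\Lambda(0)/|\Lambda(0)|$. The resulting $\xi$ lies in a compact set $\Xi$ independent of $x$.

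The pair $(c,-\Lambda)$ solves the first order system for $(\gamma,\gamma')$ up to errors $O(\varepsilon)$ in $L^1$ and in the initial values. By Gronwall's inequality, $h=c-\gamma$ satisfies
$$\|h\|_{H^1}+\|\Lambda+\gamma'\|_{L^\infty}=O(\varepsilon).$$
Since $c(L)=b$ and $|\Lambda(L)-\Lambda(0)|\le\varepsilon$, the quantities $\gamma(L)-b$, $\pi(L)-\pi(0)$, and $m(\gamma)-\mu$ are all $O(\varepsilon)$. By (3.3), $|\nabla S(\xi)|\le C\varepsilon$.

Next we use $h(0)=0$, $h(L)=b-\gamma(L)$, and the first variation formula to obtain
$$\begin{aligned}
f(x)-S(\xi)&=\nabla\Psi(\mu)\cdot\big(m(c)-m(\gamma)\big)-\langle\pi(0),h(L)\rangle\\
&=\langle\pi(L)-\pi(0),h(L)\rangle-\int_0^L\langle\gamma',h'\rangle+O(\varepsilon^2).
\end{aligned}$$
Both curves have unit speed, so $2\langle\gamma',h'\rangle=-|h'|^2$. Thus $|f(x)-S(\xi)|\le C\varepsilon^2$.

Łojasiewicz's theorem [12] states that each point $\xi_0$ has a neighborhood on which $|S-S(\xi_0)|^\nu\le C|\nabla S|$ for some $C$ and some $\nu\in[\frac12,1)$. Cover $\Xi\cap S^{-1}(f^*)$ by finitely many such neighborhoods. For small $\varepsilon_0$ and $\varepsilon$, the point $\xi$ lies in their union. With the largest of the exponents, $|f(x)-f^*|\le C\varepsilon^{1/\nu}+C\varepsilon^2\le C\varepsilon^{1/\nu}$. □

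**Theorem 3.3** (Convergence from an arbitrary curve). *Let the data be analytic and $x_0\in\mathcal M$. Suppose that for each $\varrho$ there is $\vartheta>0$ such that the directions in Algorithm 3.1 satisfy*
$$\cos\omega_k\ge\frac{\vartheta}{\log(2+1/\|g_k\|)}\qquad\text{whenever }x_k\in\mathcal K_\varrho.\tag{3.4}$$
*Then either $|b_k|+|\log L(x_k)|\to\infty$, or $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k$ converges in $X$ to a stationary point $x^*\in\mathcal M$. In the second case $c_{x_k}\to c_{x^*}$ in $W^{1,1}$.*

*Proof.* Suppose that the iteration does not stop and that infinitely many iterates lie in some $\mathcal K_\varrho$. Then $f(x_k)$ decreases strictly to a finite limit $f^*$. Put $\Delta_k=f(x_k)-f^*$. Take $\nu$ from Proposition 3.2 for $\mathcal K_{\varrho+1}$, and fix $a\in(\nu,1)$.

For large $k$ with $x_k\in\mathcal K_{\varrho+1}$, that proposition and (3.4) give $\|g_k\|\cos\omega_k\ge\Delta_k^a/C$. By (3.1a) and concavity,
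$$\|s_k\|\le C\Delta_k^{-a}(\Delta_k-\Delta_{k+1})\le C\big(\Delta_k^{1-a}-\Delta_{k+1}^{1-a}\big).$$
In particular $\|s_k\|\le1$, so (3.2) applies.

Sum these bounds starting from a sufficiently late iterate in $\mathcal K_\varrho$. The total displacement is smaller than the distance between $\mathcal K_\varrho$ and $\mathcal M\setminus\mathcal K_{\varrho+1}$. Hence the sequence stays in the closed set $\mathcal K_{\varrho+1}$ and has finite length. Finally, $s_k\to0$, (3.2), and (3.4) imply $g_k\to0$. □

Condition (3.4) holds for steepest descent, both in our metric and in that of [15]. For any other rule, such as Fletcher–Reeves, it can be enforced by restarting. The next result excludes divergence when the initial curve is better than the empty region, whose energy is $\Psi(0)$.

**Corollary 3.4.** *In Theorem 3.3, let $f(x_0)<\Psi(0)$. The iterates converge to a stationary point in each of the following cases.*

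*(a) $\Psi$ is bounded below and $w$ vanishes at infinity. In this case Wolfe steps always exist.*

*(b) $d=1$, $\Psi=\mathrm{id}$, the negative part $w_-$ is integrable, and infinitely many iterates are positively oriented simple curves.*

*Proof.* In case (a), $L(x_k)\le f(x_0)-\inf\Psi$. Since $\Psi(m(c_{x_k}))\le f(x_0)<\Psi(0)$, the moments stay away from zero. Starting the primitive $W_j$ at the abscissa of $b$ gives $|m_j(c_x)|\le L^2\sup_{|y-b|\le L}|w_j(y)|$. Hence the lengths stay away from zero and the $b_k$ are bounded.

In case (b), the interior $\Omega_k$ of each such iterate satisfies $L(x_k)+|f(x_0)|\le\int_{\Omega_k}w_-$. It lies in the disc of radius $L(x_k)$ about $b_k$. By integrability of $w_-$, these iterates belong to one $\mathcal K_\varrho$. □

### 3.1. The Hessian at a minimizing contour

From now on the data need only be smooth. Let $\gamma$ be a stationary contour with length $L$, energy $f^*$, tangent $\tau=\gamma'$, and curvature $\kappa=-w^\mu(\gamma)$. For real periodic $\phi\in H^1$ define
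$$\mathcal Q(\phi)=\int_0^L\Big(\phi'^2-\big(\kappa^2+\langle\nabla w^\mu(\gamma),i\tau\rangle\big)\phi^2\Big)+\mathrm D^2\Psi(\mu)\Big(\int_0^L w(\gamma)\phi,\ \int_0^L w(\gamma)\phi\Big).$$
We call $\gamma$ a *nondegenerate minimizer* if $\mathcal Q(\phi)>0$ for all $\phi\neq0$. This is the usual second order sufficient condition for normal variations. By compactness of the embedding $H^1\subset L^2$, it implies $\mathcal Q(\phi)\asymp\|\phi\|_{H^1}^2$.

Let $\mathcal Z$ be the closed set of all $z\in\mathcal M$ for which $\gamma_z$ is a shift of $\gamma$. We measure errors by
$$e(x)=\operatorname{dist}_X(x,\mathcal Z).$$
With a smooth square root $\tau^{1/2}$ on $\mathbb R$, the points of $\mathcal Z$ are
$$z(t,r)=\Big(\gamma(t),\ \theta\mapsto r(\theta)\,\tau^{1/2}\big(t+\tfrac12{\textstyle\int_0^\theta r^2}\big)\Big),\qquad t\in\mathbb R,\ r\in L^2([0,1];\mathbb R),\ \|r\|^2=2L.\tag{3.5}$$
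We call $z$ *regular* if $r\ne0$ almost everywhere. Regular points are dense in $\mathcal Z$.

Let $G_z$ be the Riemannian Hessian operator at $z$, extended by zero on the normal space, and let $X_z=(\ker G_z)^\perp$.

**Lemma 3.5** (Spectrum of the Hessian). *Let $\gamma$ be a nondegenerate minimizer. There is $M\ge2$ such that, for every regular $z\in\mathcal Z$, the kernel of $G_z$ is infinite-dimensional and*
$$M^{-1}\le G_z|_{X_z}\le M,\qquad \mathrm{sv}_j\big((G_z-2I)|_{X_z}\big)\le Mj^{-2}\quad(j\ge1).\tag{3.6}$$

*Proof.* Shift $\gamma$ so that $\gamma_z=\gamma$; the constants below do not depend on the shift. The formulas $\beta=h(0)$ and $v=\frac12\bar q\,h'\circ\sigma_z$ identify $T_z\mathcal M$ with the periodic functions $h\in H^1([0,L];\mathbb C)$, normed by
$$\|h\|^2=|h(0)|^2+\tfrac12\int_0^L|h'|^2.$$
Write $h=(\psi+i\phi)\tau$. Then $h'=(a_1+ia_2)\tau$ with $a_1=\psi'-\kappa\phi$ and $a_2=\phi'+\kappa\psi$.

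Differentiate $f$ twice along a curve in $\mathcal M$ with velocity $(\beta,v)$. By stationarity the terms containing its acceleration cancel, leaving
$$\langle G_zh,h\rangle=\int_0^1\big(|v|^2-\langle v^2,\tau\circ\sigma_z\rangle\big)+\mathrm D^2(\Psi\circ m)(\gamma)(h,h).$$
The first term equals $\int_0^La_2^2$. By (2.2), the second is the $\mathrm D^2\Psi$ term of $\mathcal Q$ plus
$$\int_0^L\big(\kappa'\psi\phi-\langle\nabla w^\mu(\gamma),i\tau\rangle\phi^2+\kappa(\phi a_1-\psi a_2)\big).$$
In the sum, the terms containing $\psi$ add up to $(\kappa\psi\phi)'$. Therefore
$$\langle G_zh,h\rangle=\mathcal Q(\phi).\tag{3.7}$$
The kernel in $T_z\mathcal M$ thus consists of the fields $\psi\tau$. For $h\in X_z$ we have $\|h\|\le\|h-\psi\tau\|\le C\|\phi\|_{H^1}$, which gives the first part of (3.6).

For $h\in X_z$, orthogonality to the tangential fields supported in $(0,L)$ means $a_1'=\kappa a_2$, that is,
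$$(\psi'-2\kappa\phi)'=\kappa^2\psi-\kappa'\phi.$$
Since $\psi'$ has mean zero, Poincaré's inequality gives $\|\psi'\|_{L^2}\le C\|h\|_{L^2}$. Hence
$$\int_0^L|h'|^2=\int_0^L\big(a_1^2+\phi'^2-2(\kappa\psi)'\phi+\kappa^2\psi^2\big)=\mathcal Q(\phi)+O(\|h\|_{L^2}^2),$$
and so
$$|\langle(G_z-2I)h,h\rangle|\le2|h(0)|^2+C\|h\|_{L^2}^2.$$
If $h$ vanishes at $j$ equally spaced points including $0$, the right-hand side is at most $Cj^{-2}\|h\|^2$. These fields have codimension at most $2j$ in $X_z$, so $\mathrm{sv}_{4j+1}\le Cj^{-2}$. □

For $x\in\mathcal M$ and $z\in\mathcal Z$, the quadratic constraint gives $(I-P_z)(x-z)=O(\|x-z\|^2)$. Taylor expansion of the gradient and of the Lagrangian therefore yields, uniformly in $z$ and for $x$ near $z$,
$$\begin{aligned}
\nabla f(x)&=G_z(x-z)+O(\|x-z\|^2),\\
f(x)&=f^*+\tfrac12\langle G_z(x-z),x-z\rangle+O(\|x-z\|^3).
\end{aligned}\tag{3.8}$$

**Lemma 3.6.** *Let $\gamma$ be a nondegenerate minimizer. There is $\delta_0>0$ such that $f(x)-f^*\asymp e(x)^2$ and $\|\nabla f(x)\|\asymp e(x)$ for all $x\in\mathcal M$ with $e(x)\le\delta_0$.*

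*Proof.* Let $e=e(x)>0$, and choose a regular $z$ with $\|x-z\|^2\le e^2+e^4$. After a shift, $z=z(0,r)$.

Let $u\in T_z\mathcal M$ be a unit vector corresponding to a field $\psi\tau$. Put $\dot r=\frac12r\,\psi'\circ\sigma_z$, so that $\langle r,\dot r\rangle=0$, $\|\dot r\|\le1$, and $|\psi(0)|\le1$. The curve
$$t\mapsto z\Big(t\psi(0),\ \|r\|\frac{r+t\dot r}{\|r+t\dot r\|}\Big)$$
lies in $\mathcal Z$ and has initial velocity $u$. By (3.5), its second derivative is uniformly bounded for $|t|\le1$. Thus
$$e^2\le\|x-z\|^2-2t\langle x-z,u\rangle+Ct^2.$$
Minimizing in $t$ gives $|\langle x-z,u\rangle|\le Ce^2$. Hence $x-z$ lies within $O(e^2)$ of $X_z$, and (3.6) and (3.8) prove the claim. □

### 3.2. BFGS quasi-Newton scheme

The inverse BFGS update is
$$U(H,s,y)=\Big(I-\frac{s\otimes y}{\langle s,y\rangle}\Big)H\Big(I-\frac{y\otimes s}{\langle s,y\rangle}\Big)+\frac{s\otimes s}{\langle s,y\rangle}.$$
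We use the scheme of [15, Sec. 3.1], with $T_k$ the restriction of $P_{x_{k+1}}$ to the tangent space at $x_k$:
$$H_0=\tfrac12I,\quad p_k=-H_kg_k,\quad y_k=\mathrm DR_{x_k}(s_k)^*g_{k+1}-g_k,\quad H_{k+1}=T_kU(H_k,s_k,y_k)T_k^*.\tag{3.9}$$
We take $\alpha_k=1$ whenever (3.1) permits it. By (3.1b), $\langle s_k,y_k\rangle>0$.

Extend $H_k$ to $X$ by $\frac12I$ on the orthogonal complement of the tangent space, and put $Y_k=U(H_k,s_k,y_k)-\frac12I-\frac12(I-P_{x_k})$. Both on $\mathcal M$ and on a polygon space,
$$U(H_k,s_k,y_k)=\tfrac12I+P_{x_k}Y_kP_{x_k},\qquad H_{k+1}=\tfrac12I+P_{x_{k+1}}Y_kP_{x_{k+1}}.\tag{3.10}$$

The two main estimates are statements about Hilbert space alone. Let $G$ be a self-adjoint operator that satisfies (3.6) on $X_1=(\ker G)^\perp$. A *perturbed BFGS sequence* of length $n$ with errors $\eta_k$ has $H_0=\frac12I$ and satisfies, for $k<n$,
$$\begin{gathered}
g_k\ne0,\qquad s_k=-\alpha_kH_kg_k,\qquad\alpha_k>0,\qquad\langle s_k,y_k\rangle>0,\\
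\operatorname{dist}(g_k,X_1)\le\eta_k\|g_k\|,\qquad \|y_k-Gs_k\|+\|g_{k+1}-g_k-Gs_k\|\le\eta_k\|s_k\|,\\
H_{k+1}=U(H_k,s_k,y_k)+F_k,\qquad F_k=F_k^*,\qquad\operatorname{rank}F_k\le8,\qquad\|F_k\|\le\eta_k.
\end{gathered}\tag{3.11}$$
The next two propositions are proved in the appendix.

**Proposition 3.7** (Stability in the presence of a kernel). *There are $K,\eta_*>0$, depending only on $M$, such that every perturbed BFGS sequence with $\sum\eta_k\le\eta_*$ satisfies $K^{-1}\le H_k\le K$ for $k\le n$.*

**Proposition 3.8** (Distribution of the contraction factors). *In Proposition 3.7, assume also that $\sum\sqrt{\eta_k}\le1$. Suppose there are $M',\rho_*>0$ such that $\|g_{k+1}\|\le M'\|g_k\|$ for all $k<n$, and $\alpha_k=1$ whenever $\|g_k-GH_kg_k\|\le\rho_*\|g_k\|$. Then the $j$th largest of the ratios $\|g_{k+1}\|/\|g_k\|$, $k<n$, is at most $C/j^2$, where $C$ depends only on $M,M',\rho_*$.*

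**Theorem 3.9** (Mesh-independent convergence rate of BFGS). *Let the data be smooth and let $\gamma$ be a nondegenerate minimizer. There are $\delta,C,K>0$, depending only on the data, $\gamma$, the retraction, and $c_1,c_2$, with the following property. Let $x_0,\dots,x_n$, $n\ge1$, be iterates of* (3.9) *with $e(x_0)\le\delta$, and suppose that each step satisfies*
$$f(x_{k+1})\ge f^*\quad\text{or}\quad\|s_k\|\le\delta.\tag{3.12}$$

*(i) On $\mathcal M$ we have $K^{-1}\le H_k\le K$ as long as $g_k\neq0$, as well as $\|x_{k+1}-x_k\|\le Ce(x_k)$ and*
$$e(x_n)\le\frac{C^n}{(n!)^2}\,e(x_0).$$
*If* (3.12) *holds for all $k$, the iterates converge Q-superlinearly to some $x^*\in\mathcal Z$, and $\|x_k-x^*\|\le Ce(x_k)$.*

*(ii) On every polygon space,*
$$\min_{k\le n}e(x_k)\le C^n\Big(\frac{e(x_0)}{(n!)^2}+\ell(x_0)\Big).$$

*Proof.* Take $M$ from Lemma 3.5 and $K,\eta_*$ from Proposition 3.7. Write $e_k=e(x_k)$ and $\ell_k=\ell(x_k)$, with $\ell_k=0$ on $\mathcal M$. For a large constant $C_*$ to be chosen, we may assume
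$$e_k>C_*^n\ell_0\qquad(k\le n).\tag{3.13}$$
Otherwise (ii) holds already. On $\mathcal M$, failure of (3.13) means that the iteration has reached $\mathcal Z$, and we apply the argument to the preceding iterates.

We prove the bounds on $H_k$ by induction. Let $1\le l\le n$ and assume them for $k<l$. The constants below do not depend on $l$, $n$, $\delta$, $C_*$, or the partition.

*Step 1: linear convergence.* Let $k<l$, and suppose that $e_k$ and $\ell_k/e_k$ are below a sufficiently small constant. Lemma 3.6 and (2.7) give $\|g_k\|\asymp e_k$ and $f(x_k)-f^*\asymp e_k^2$.

For small $\delta$, both alternatives in (3.12) imply $f(x_{k+1})\ge f^*$. Since $\cos\omega_k\ge K^{-2}$, condition (3.1a) yields $\|s_k\|\le Ce_k$. Together with (3.2) and (3.1b), this gives
$$\|s_k\|\asymp e_k,\quad\alpha_k\asymp1,\quad\langle s_k,y_k\rangle\asymp e_k^2,\quad \|x_{k+1}-x_k\|+e_{k+1}+\|y_k\|\le Ce_k,\quad\|Y_k\|\le C.\tag{3.14}$$
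By (3.1a) again, $f-f^*$ decreases by a fixed factor. As long as the smallness conditions hold, we therefore have
$$e_{k+1}\le C\nu^{k+1-j}e_j\qquad(j\le k)\tag{3.15}$$
with a constant $\nu<1$.

*Step 2: the edges.* On a polygon space, let $|(\beta,v)|_*$ be the largest $L^2$ norm of $v$ on an interval of the partition. Then $\ell_k=\frac12|x_k|_*^2$. For an operator $F$ put $|F|_*=\sup_{\|v\|\le1}|Fv|_*$, and define
$$a_k=|x_k|_*+e_k\,|H_k-\tfrac12I|_*.$$
Formula (2.3) gives $|g_k|_*\le C|x_k|_*$, so $|s_k|_*\le Ca_k$. Then (2.5), (2.6), and (3.14) bound $|x_{k+1}|_*$, $|y_k|_*$, and $|H_ky_k|_*$ by $Ca_k$.

The difference $U(H_k,s_k,y_k)-H_k$ is a combination of $s_k\otimes s_k$, $s_k\otimes H_ky_k$, and $H_ky_k\otimes s_k$ with coefficients $O(e_k^{-2})$. Also $|I-P_x|_*\le C|x|_*$. Thus (3.10) gives $|H_{k+1}-\frac12I|_*\le Ca_k/e_k$, and so $a_{k+1}\le Ca_k$. Since $a_0=|x_0|_*$, we conclude that $\ell_{k+1}\le C_\ell^{k+1}\ell_0$ for a constant $C_\ell\ge1$.

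Choose $\delta$ small and $C_*/C_\ell$ large. By induction on $k$, this edge bound, (3.13), and (3.15) preserve the smallness conditions of Step 1 for all $k\le l$.

*Step 3: closing the induction.* Choose a regular $z\in\mathcal Z$ with $\|x_l-z\|\le2e_l$. By (3.14) and (3.15), $\|x_k-z\|\le Ce_k$ for all $k\le l$. Since $x_{k+1}-x_k=s_k+O(e_k^2)$, equations (3.8) and (2.7) give
$$\operatorname{dist}(g_k,X_z)+\|g_{k+1}-g_k-G_zs_k\|\le C(e_k^2+\ell_k+\ell_{k+1}).$$

The operator $P_{x_{k+1}}-P_{x_k}$ has rank at most four and norm $O(e_k)$, and $\mathrm DR_{x_k}(s_k)^*=P_{x_k}+O(e_k)$. Hence $y_k=g_{k+1}-g_k+O(e_k^2)$. In view of (3.10), all of (3.11) holds for $k<l$ with
$$G=G_z,\qquad\eta_k=C\big(e_k+(C_\ell/C_*)^n\big).$$
Moreover,
$$\sum_{k<l}\sqrt{\eta_k}\le C\sqrt\delta+Cn(C_\ell/C_*)^{n/2}.$$
This is as small as we wish, uniformly in $n$, if $\delta$ is small and $C_*$ is large. Proposition 3.7 gives $K^{-1}\le H_l\le K$, which closes the induction.

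*Step 4: the rate.* Take $l=n$ and put $\varphi(\alpha)=f(R_{x_k}(\alpha p_k))$. For $\alpha\in[0,1]$, (3.8) gives
$$\varphi'(\alpha)=\langle g_k,p_k\rangle+\alpha\langle G_zp_k,p_k\rangle+O(e_k^3).$$
If $\|g_k+G_zp_k\|\le\rho_*\|g_k\|$, this equals $\varphi'(0)\big(1-\alpha+O(\rho_*+e_k)\big)$. Because $c_1<\frac12$, the unit step then satisfies (3.1) for small $\rho_*$ and $\delta$.

Proposition 3.8 now applies. Multiplying the $n$ ratios gives $e_n\le C^ne_0/(n!)^2$, which proves both error bounds.

For an infinite run on $\mathcal M$, (3.14) and (3.15) give a limit $x^*\in\mathcal Z$ with $\|x_k-x^*\|\asymp e_k\asymp\|g_k\|$. The constant in Proposition 3.8 does not depend on $n$, so only finitely many ratios exceed any given positive number. The convergence is therefore Q-superlinear. □

For a small initial edge length $\ell$, choose in (ii) the least $n$ with $(n!)^2\ge1/\ell$. The error then falls to $\ell^{1-o(1)}$ within $(\frac12+o(1))\log(1/\ell)/\log\log(1/\ell)$ iterations.

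To connect the local and global results, we define *restarted BFGS*. It resets $H_k$ to $\frac12I$ before computing $p_k$ whenever $k$ is a power of two or
$$\langle g_k,H_kg_k\rangle\le\frac{\|g_k\|\,\|H_kg_k\|}{2\log(2+1/\|g_k\|)}.\tag{3.16}$$
Restarts at doubling intervals were also proposed by Rodomanov [16].

**Theorem 3.10** (Convergence of restarted BFGS). *Let the data be analytic and $x_0\in\mathcal M$. Theorem 3.3 and Corollary 3.4 apply to restarted BFGS. If the iterates converge to $x^*$ and $\gamma_{x^*}$ is a nondegenerate minimizer, then*
$$\|x_k-x^*\|\le C_0\,\frac{C^k}{(k!)^2},$$
*where $C$ depends only on the quantities listed in Theorem 3.9, while $C_0$ also depends on the run.*

*Proof.* The test (3.16) enforces (3.4) with $\vartheta=\frac12$.

For the rate, note that $f(x_k)\ge f^*$ and $e(x_k)\to0$. Theorem 3.9 thus applies from every sufficiently late index $2^j$, say for $j\ge j_0$. It gives $\cos\omega_k\ge K^{-2}$. Since $g_k\to0$, we may increase $j_0$ so that (3.16) no longer occurs.

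For $k=2^J+n$ with $J\geq j_0$ and $0\le n<2^J$, we obtain
$$e(x_k)\le C^k\,e(x_{2^{j_0}})\Big(n!\prod_{j=j_0}^{J-1}(2^j)!\Big)^{-2}.$$
Repeated use of $(a+b)!\le2^{a+b}a!\,b!$ gives
$$k!\le8^k\,(2^{j_0})!\ n!\prod_{j=j_0}^{J-1}(2^j)!.$$
Hence $e(x_k)\le C_0(64C)^k/(k!)^2$. Summing $\|x_{k+1}-x_k\|\le Ce(x_k)$ proves the claim. □

## 4. An example showing that the rate is sharp

Consider the Chan–Vese case $d=1$, $\Psi=\mathrm{id}$. Let $w$ be smooth and radial, with value $-1$ and radial derivative $1+V$ on the unit circle, where $V>0$. The positively oriented unit circle is stationary, with $\kappa=1$ and
$$\mathcal Q(\phi)=\int_0^{2\pi}(\phi'^2+V\phi^2).$$
It is therefore a nondegenerate minimizer. Fix a regular $z\in\mathcal Z$.

**Theorem 4.1** (Lower bound). *For this example there is $C$ such that for every $n\ge1$ some $v\in T_z\mathcal M$ has the following property. Let $x_0^\varepsilon=R_z(\varepsilon v)$, and let $x_1^\varepsilon,\dots,x_n^\varepsilon\in\mathcal M$ satisfy*
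$$x_{k+1}^\varepsilon-x_k^\varepsilon=\sum_{j\le k}a_{kj}^\varepsilon\nabla f(x_j^\varepsilon)+o(\varepsilon)\tag{4.1}$$
*with real coefficients that stay bounded as $\varepsilon\to0$. Then*
$$\liminf_{\varepsilon\to0}\frac{e(x_n^\varepsilon)}{e(x_0^\varepsilon)}\ge\frac{C^{-n}}{(n!)^2}.$$
*The BFGS iterates of Theorem 3.9(i) satisfy* (4.1).

*Proof.* For $\lambda>2$, let $N(\lambda)$ be the number of eigenvalues of $G=G_z$ above $\lambda$. By (3.7), it is the positive index of the form
$$\mathcal Q(\phi)-\frac\lambda2\int_0^{2\pi}\big((\psi'-\phi)^2+(\phi'+\psi)^2\big)-\lambda|h(0)|^2.$$
Dropping the last term increases the index by at most two.

The remaining form splits into Fourier modes. For each $j\ge1$ there are two planes, $(\phi,\psi)=(A\cos j\sigma,B\sin j\sigma)$ and $(\phi,\psi)=(A\sin j\sigma,-B\cos j\sigma)$. On each of them the form is a positive multiple of
$$(j^2+V)A^2-\tfrac\lambda2\big((jB-A)^2+(jA-B)^2\big).$$
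For $j\ge2$, maximizing in $B$ shows that the index is one if
$$\lambda<\bar\lambda_j:=\frac{2(j^2+V)(j^2+1)}{(j^2-1)^2},$$
and zero otherwise. The modes $j=0,1$ contribute at most three. Hence
$$-2\le N(\lambda)-2\,\#\{j\ge2:\bar\lambda_j>\lambda\}\le3.$$

As a function of $j^{-2}$, the number $\bar\lambda_j$ has derivative at least $6$. It follows that each interval $(\bar\lambda_{6j+3},\bar\lambda_{6j}]$ contains an eigenvalue $\lambda_j$, and that
$$|\lambda_i-\lambda_j|\ge\frac{|i-j|}{Cn^3}\qquad(1\le i,j\le n+1).$$
Using $(i-1)!\,(n+1-i)!\ge2^{-n}n!$ and $n^n\le3^nn!$, we get $\prod_{j\ne i}|\lambda_i-\lambda_j|\ge C^{-n}(n!)^{-2}$. Lagrange interpolation, evaluated at $0$, now shows that every polynomial $p$ of degree at most $n$ with $p(0)=1$ satisfies
$$\max_{j\le n+1}|p(\lambda_j)|\ge C^{-n}(n!)^{-2}.\tag{4.2}$$

Let $v=\sum_{j\le n+1}v_j/\lambda_j$, where the $v_j$ are corresponding unit eigenvectors. By (3.8), (4.1), and induction,
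$$\nabla f(x_k^\varepsilon)=\varepsilon\,p_k^\varepsilon(G)Gv+o(\varepsilon),$$
where $p_k^\varepsilon$ is a polynomial of degree at most $k$ with $p_k^\varepsilon(0)=1$. Since $\|Gv\|=\sqrt{n+1}$, the lower bound follows from (4.2) and Lemma 3.6.

For BFGS, (3.10) and (3.14) give, for any vector $u$ of norm $O(e_k)$,
$$H_{k+1}u=H_ku+O(1)s_k+O(1)H_ky_k+O(\varepsilon^2).$$
Also $y_k=g_{k+1}-g_k+O(\varepsilon^2)$ and $\alpha_k=O(1)$. By induction, $H_ku=\frac12u+\sum_{j\le k}O(1)g_j+O(\varepsilon^2)$ for such $u$. Taking $u=g_k$ proves (4.1). □

## 5. Conclusion

For contour energies of the form (2.1) with analytic data, linesearch methods with a weak angle condition obey the same alternative as in finite dimensions: the iterates either escape or converge to one stationary point. At a nondegenerate minimizer, the Hessian transversal to the reparametrizations equals twice the metric up to an operator with singular values $O(j^{-2})$. BFGS turns this decay into the rate $C^n/(n!)^2$, with constants independent of the mesh up to the discretization term, and the circle shows that the worst-case rate is sharp.

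The theorems do not cover discontinuous images. They do not exclude convergence to a saddle or a degenerate minimizer, nor do they prevent self-intersections. The global statement for BFGS uses restarts, and the rate uses the scaling of the metric and of $H_0$ specified above.

## Appendix A. Proofs of BFGS stability and convergence rate

Let $A=G^{1/2}$, and let $P_1$ and $P_0$ be the orthogonal projections onto $X_1$ and $\ker G$. On $X_1$ define
$$E_k=AH_kA-I,\qquad u_k=\frac{As_k}{\|As_k\|},\qquad J_k=I-u_k\otimes u_k,\qquad\tilde E_k=J_kE_kJ_k.$$

*Proof of Proposition 3.7.* Put $K=8M^2$ and assume the bounds for $H_0,\dots,H_l$, where $l<n$. The constants below depend only on $M$.

For $k\le l$ we have $|\langle g_k,s_k\rangle|\ge K^{-2}\|g_k\|\|s_k\|$. Since $\|P_0g_k\|\le\eta_k\|g_k\|$, this gives $\|P_1s_k\|\ge(K^{-2}-\eta_k)\|s_k\|$. For small $\eta_*$ it follows that
$$\|As_k\|\asymp\|s_k\|,\qquad\langle s_k,y_k\rangle\asymp\|s_k\|^2,\qquad\|H_{k+1}\|\le C.$$
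Replacing $y_k$ by $Gs_k$ thus changes the update by an operator of rank at most four and norm $O(\eta_k)$. On $X_1$ we have
$$AU(H_k,s_k,Gs_k)A=J_kAH_kAJ_k+u_k\otimes u_k.$$
Therefore
$$E_{k+1}=\tilde E_k+F_k',\qquad\operatorname{rank}F_k'\le12,\qquad\|F_k'\|\le C\eta_k.\tag{A.1}$$

The spectrum of $I+\tilde E_k$ lies in the convex hull of $1$ and the spectrum of $I+E_k$. The spectrum of $I+E_0$ lies in $[\frac1{2M},M]$. For small $\eta_*$, the spectrum of $I+E_{l+1}$ thus lies in $[\frac1{4M},2M]$, whence
$$\frac1{4M^2}\le P_1H_{l+1}P_1\le2M^2\qquad\text{on }X_1.\tag{A.2}$$

To control the kernel we use the direct BFGS formula,
$$U(H_k,s_k,y_k)^{-1}=H_k^{-1}-\frac{g_k\otimes g_k}{\langle g_k,H_kg_k\rangle}+\frac{y_k\otimes y_k}{\langle s_k,y_k\rangle}.$$
This operator has norm at most $C$, so $H_{k+1}^{-1}$ exists and differs from it by $O(\eta_k)$. Since $\|P_0g_k\|\le\eta_k\|g_k\|$ and $\|P_0y_k\|\le\eta_k\|s_k\|$, we get $(H_{k+1}^{-1}-H_k^{-1})P_0=O(\eta_k)$.

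Summing over $k$ and multiplying by $H_{l+1}$ gives $H_{l+1}P_0=\frac12P_0+O(\eta_*)$. Hence
$$H_{l+1}=P_1H_{l+1}P_1+\tfrac12P_0+O(\eta_*).$$
With (A.2), this proves $K^{-1}\le H_{l+1}\le K$ for small $\eta_*$. □

*Proof of Proposition 3.8.* Put $p_k=-H_kg_k$, $\rho_k=\|E_ku_k\|$, and $\xi_k=(I+E_k)^{-1}E_ku_k$, so that $\|\xi_k\|\asymp\rho_k$.

Write $g_k=A\hat g_k+O(\eta_k\|g_k\|)$ with $\hat g_k\in X_1$. Then $Ap_k=-(I+E_k)\hat g_k+O(\eta_k\|g_k\|)$. Solving for $\hat g_k$ and using $Ap_k=\|Ap_k\|u_k$ and $\|Ap_k\|\asymp\|g_k\|$, we find
$$g_k+Gp_k=\|Ap_k\|\big(A\xi_k+O(\eta_k)\big).\tag{A.3}$$

In the Hilbert–Schmidt norm, $\|E_k\|_2^2-\|\tilde E_k\|_2^2\ge\rho_k^2$. By (A.1), the norms $\|E_k\|_2$ are therefore bounded, and
$$\sum_k\rho_k^2\le C.\tag{A.4}$$

*A potential for each accuracy.* Fix $t\ge1$. For a self-adjoint trace class operator $E$, set
$$\Phi(E)=\log\det(I+t^2E^2)=2\log|\det(I+itE)|\ge0.$$
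Fredholm determinants are multiplicative and continuous in the trace norm [21, Chap. 3], so the matrix identities used below apply to them. By (3.6),
$$\Phi(E_0)\le\sum_j\log(1+t^2M^2j^{-4})\le C\sqrt t.$$
Factoring out $I+it\tilde E_k$, whose inverse has norm at most one, we obtain from (A.1)
$$\Phi(E_{k+1})-\Phi(\tilde E_k)\le24\log(1+Ct\eta_k)\le C\sqrt{t\eta_k}.$$
Hence the decrements $\chi_k=\Phi(E_k)-\Phi(\tilde E_k)$ satisfy
$$\sum_k\chi_k\le C\sqrt t.\tag{A.5}$$

Let $Q_k=(I+t^2E_k^2)^{-1}$, $\tilde Q_k=(I+t^2\tilde E_k^2)^{-1}$, and $\zeta_k=J_kE_ku_k$. The compression of $I+t^2E_k^2$ to $u_k^\perp$ is $I+t^2\tilde E_k^2+t^2\zeta_k\otimes\zeta_k$. By Cramer's rule, its determinant is $\langle Q_ku_k,u_k\rangle\det(I+t^2E_k^2)$. It follows that
$$\chi_k=-\log\langle Q_ku_k,u_k\rangle+\log\big(1+t^2\langle\tilde Q_k\zeta_k,\zeta_k\rangle\big),\tag{A.6}$$
and both terms are nonnegative.

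*Good indices.* Let $\varepsilon\in(0,\frac12)$ be a small constant independent of $t$ and $n$. Call $k<n-1$ good if
$$\rho_k\le\varepsilon,\qquad\eta_k\le\varepsilon/t,\qquad\chi_k\le\varepsilon^2,\qquad\chi_{k+1}\le\varepsilon^2.$$
By (A.4), (A.5), and $\sum\sqrt{\eta_k}\le1$, at most $C_\varepsilon\sqrt t$ indices $k<n$ are not good. For good $k$ and small $\varepsilon$, (A.3) implies $\alpha_k=1$, and thus
$$g_{k+1}=\|Ap_k\|\big(A\xi_k+O(\eta_k)\big).\tag{A.7}$$

We claim that every good $k$ satisfies $\rho_k\le1/(\varepsilon t)$. Suppose instead that $1/t<\varepsilon\rho_k$. We drop the index $k$; the constants in the rest of this argument do not depend on $\varepsilon$.

From (A.6) we obtain $\|(I-Q)u\|\le\varepsilon$ and $\|\tilde Q^{1/2}\zeta\|\le1/t$. Moreover,
$$|\langle Eu,u\rangle|\le\|Eu\|\,\|(I-Q)u\|+\|EQ\|\le\varepsilon\rho+1/t.$$
As $Eu=\langle Eu,u\rangle u+\zeta$, this gives $\|\tilde Q^{1/2}Eu\|\le3\varepsilon\rho$. We also have
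$$\xi=Eu-E\xi,\qquad\|E-\tilde E\|\le2\rho\le2\varepsilon,\qquad\|\tilde Q^{1/2}\tilde E\|\le1/t\le\varepsilon.$$
Consequently,
$$\|\tilde Q^{1/2}\xi\|\le C\varepsilon\rho.\tag{A.8}$$

By (A.7) and (A.1), $u_{k+1}$ is parallel to a vector $(I+\tilde E)\xi+O(\eta)$. Here $\|(I+\tilde E)\xi\|\asymp\rho$ and $\eta\le\varepsilon^2\rho$. Since $\tilde Q$ commutes with $\tilde E$, (A.8) gives $\|\tilde Q^{1/2}u_{k+1}\|\le C\varepsilon$.

The operator $(I+t^2E^2)^{-1}$ is the average of the two resolvents $(I\pm itE)^{-1}$. The resolvent identity therefore yields $\|Q_{k+1}-\tilde Q\|\le t\|F'\|\le C\varepsilon$. For small $\varepsilon$,
$$\langle Q_{k+1}u_{k+1},u_{k+1}\rangle\le C\varepsilon\le\tfrac12.$$
Then (A.6) gives $\chi_{k+1}\ge\log2>\varepsilon^2$. This contradiction proves the claim.

*Counting.* Fix such an $\varepsilon$. By the claim and (A.7), there are constants $C',C''$ such that for every $t\ge1$
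$$\#\big\{k<n:\ \|g_{k+1}\|>C'\|g_k\|/t\big\}\le C''\sqrt t.$$
For $j\ge2C''$, the choice $t=(j/2C'')^2$ bounds the $j$th largest ratio by $4C'C''^2/j^2$. For $j<2C''$ we use the bound $M'$. □
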